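# Estimating Entropy on $m$ Bins From $r$-Wise Independent and Partly Corrupted Samples

Claude

*Autonomous unpublished manuscript*

***Abstract*—We observe $N$ samples from a distribution on $m\ge2$ bins. The samples are only $r$-wise independent, and an adversary who has seen them may replace any $t$ of them. For all $m$, $N$, $t\le N$ and $r\ge2$, we determine the minimax mean-square error of entropy estimation up to absolute constant factors. Paninski proved that consistent estimation is possible from independent, uncorrupted samples whenever $N/m$ is bounded below. We show that his conclusion remains true if and only if $r\to\infty$ and $t=o(N/\log N)$.**

***Index Terms*—Adversarial corruption, approximation theory, consistency, entropy, limited independence, minimax estimation.**

Paninski [1] showed that the entropy of a distribution on $m$ bins can be estimated consistently from $N$ independent and identically distributed (i.i.d.) samples as soon as $N/m\ge c>0$. Valiant and Valiant [2] located the threshold at $N\asymp m/\log m$. Above that threshold, Wu and Yang [3] and Jiao *et al.* [4] proved that the minimax root-mean-square error has order $m/(N\log m)+(\log m)/\sqrt N$. Smaller samples are treated in [5].

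These estimators save on samples by combining, with large coefficients of both signs, the numbers of bins seen once, twice, and so on. One may therefore suspect that they need both full independence and clean data. This correspondence determines how much of each is needed. We allow the samples to be only $r$-wise independent, as happens when sampling positions are generated from a short random seed, and we allow $t$ of them to be altered afterwards. In the i.i.d. case without corruption we recover the known rate. The new content is the sharp dependence on $r$ and $t$.

Let $p$ be a distribution on $\{1,\dots,m\}$, with entropy $H(p)=-\sum_ip_i\log p_i$ (natural logarithms). Let $X_1,\dots,X_N$ each have law $p$, and assume that any $r$ or fewer of them are independent; $r=\infty$ is allowed. We observe $Y_1,\dots,Y_N\in\{1,\dots,m\}$. These may depend arbitrarily on $p$, on $X$ and on additional randomness, provided that $Y_\ell\ne X_\ell$ for at most $t$ indices $\ell$. Define

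$$\mathcal E(m,N,r,t)=\inf_{\hat H}\ \sup\ \Big(E\big(\hat H(Y)-H(p)\big)^2\Big)^{1/2},$$

where the supremum is over all such $(p,X,Y)$. The estimator may depend on $m,N,r,t$. Put

$$M=\min(m,N),\qquad s=\min\Big\{r,\ \log\Big(e+\frac{M}{t+1}\Big)\Big\}.$$

Below, $c$ and $C$ denote positive absolute constants that may change from line to line, and $\asymp$ denotes equality up to such factors. We read $t\log(1/t)$ as $0$ at $t=0$. Our main result is the following.

*Theorem 1:* For all $m\ge2$, $N\ge1$, $r\ge4$ and $0\le t\le N$,

$$\mathcal E(m,N,r,t)\asymp\log\Big(1+\frac m{Ns}\Big)+\frac{\log m}{\sqrt N}+\frac tN\log\frac{emN}t. \tag{1}$$

The upper bound is attained by an explicit estimator that is linear in the count statistics.

Thus the logarithmic gain of the i.i.d. theory is replaced by $s$. If $N\ge m/\log m$, $r\ge\max(4,\delta\log m)$ and $t\le m^{1-\delta}$, the i.i.d. rate is preserved up to factors depending on $\delta>0$. We also obtain the exact range of validity of [1, Theorem 1].

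*Corollary 2:* Let $m=m_N\ge2$, $r=r_N\ge2$ and $t=t_N\le N$. A uniformly mean-square consistent estimator exists if and only if

$$\frac{Ns}m\to\infty\qquad\text{and}\qquad\frac tN\log\frac{emN}t\to0 .$$

In particular, for any fixed $c>0$, consistency holds uniformly over $m\le N/c$ if and only if $r_N\to\infty$ and $t_N=o(N/\log N)$.

For example, suppose that $m\to\infty$, the samples are i.i.d., and a fraction $1/\log^2m$ of them may be altered. Then consistency requires exactly $N\gg m/\log\log m$. If the same fraction were instead drawn from a fixed contaminating distribution on the $m$ bins, the sample would still be i.i.d., from a law whose entropy differs by $o(1)$, and $N\gg m/\log m$ would suffice.

The condition $r\ge4$ in Theorem 1 cannot be dropped. The two remaining cases have a different rate.

*Proposition 3:* For $r\in\{2,3\}$ and all $m\ge2$, $N\ge1$ and $0\le t\le N$,

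$$\mathcal E(m,N,r,t)\asymp\log\Big(1+\sqrt{\frac mN}\Big)+\frac tN\log\frac{emN}t .$$

We know of no earlier sharp rates for entropy under either relaxation. The closest results concern other constraints or other problems. The effect of changing one sample on polynomial entropy estimators was bounded in [6], for the purpose of privacy. A separation between oblivious and adaptive corruption was proved for Gaussian mean testing in [7]. Entropy estimation with bounded memory is studied in [8].

Our proofs use several known ideas. Polynomial approximation and moment matching, including the reweighting by $1/x$ in Lemma 6, come from [3], [4]. Chebyshev polynomials in an exponential variable appear in [9]. The truncated Chebyshev expansion of a monomial is from [10]; see [11] for its random-walk form. Handling limited independence through low-degree polynomials and moment problems is standard [12], [13]. The main new steps are Lemma 5, which transfers the risk of our estimator to $r$-wise independent samples, and the construction in Lemma 6, which makes such a sample exactly indistinguishable from an i.i.d. sample of different entropy.

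Let $n_i$ be the number of samples in bin $i$, and let $\lambda_i=Np_i$. Fix a small absolute constant $u_0\le1/2$, to be chosen in Lemma 5, and set

$$d=\max(1,\lfloor s/8\rfloor),\qquad v=u_0/d .$$

With coefficients $c_k$ supplied by Lemma 4, define for $x\ge0$

$$a_0(x)=\int_0^{u_0}\frac{1-(1-u)^x-ux}{u^2}\,du,\qquad a_1(x)=\sum_{k=1}^dc_k\big(1-(1-kv)^x\big),$$

and put $a=a_0+a_1$. With $\gamma$ denoting Euler's constant, our estimator is

$$\hat H=\log(Nu_0)+\gamma-1+\frac1N\sum_{i=1}^ma(n_i). \tag{2}$$

This is an affine function of the statistics $h_j=\#\{i:n_i=j\}$ used in [1]. Since $\sum_jjh_j=N$, it is also a linear one. It rests on the identity

$$\int_0^{u_0}\frac{1-e^{-u\lambda}-u\lambda}{u^2}\,du+\int_{u_0}^\infty\frac{1-e^{-u\lambda}}{u^2}\,du=-\lambda\log\lambda+\lambda(1-\gamma-\log u_0). \tag{3}$$

Indeed, both sides vanish at $\lambda=0$ and have derivative $-\gamma-\log(u_0\lambda)$. The term $a_0$ estimates the first integral, and $a_1$ estimates an approximation to the second. Only slowly decaying exponentials occur in $a$, and this is what makes limited independence sufficient.

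We need three lemmas, two for the upper bound and one for the lower bound. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

*Lemma 4 (Approximation by Slow Exponentials):* There are real numbers $c_1,\dots,c_d$ with $\sum_k|c_k|\le3^d/u_0$ such that, for all $\lambda>0$,

$$\Big|\int_{u_0}^\infty\frac{1-e^{-u\lambda}}{u^2}\,du-\sum_{k=1}^dc_k(1-e^{-kv\lambda})\Big|\le C(u_0)\,\lambda\log\Big(1+\frac1{d\lambda}\Big).$$

*Proof:* The range $u>u_0d$ contributes at most $\int_{u_0d}^\infty\min(1,u\lambda)u^{-2}\,du$. This is of the permitted size, so we discard it. With $y=e^{-v\lambda}$, what remains is

$$\frac1v\int_d^{d^2}(1-y^\kappa)\frac{d\kappa}{\kappa^2}.$$

Replace the exponent $\kappa$ by $q=\lceil\kappa\rceil\le2\kappa$. Since $0\le y^\kappa-y^q\le\min(1/\kappa,1-y)$, this costs at most $v^{-1}\min(d^{-2},1-y)$.

Let $S$ be a sum of $q$ independent uniform signs, and let $T_j$ be the Chebyshev polynomials. Writing $y$ as a cosine shows that $1-y^q=E[1-T_{|S|}(y)]$. We have $0\le1-T_j(y)\le\min(2,j^2(1-y))$ and $ES^4\le3q^2$. Hence

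$$0\le E\big[(1-T_{|S|}(y))1(|S|>d)\big]\le3q^2d^{-2}\min(2d^{-2},1-y).$$

Discarding these terms costs at most $12v^{-1}\min(2d^{-2},1-y)$ after integration. Since $1-y\le v\lambda$, the last two costs are at most $C(u_0)\min(1/d,\lambda)$, which is again of the permitted size.

We are left with the polynomial

$$\frac1v\int_d^{d^2}E\big[(1-T_{|S|}(y))1(|S|\le d)\big]\frac{d\kappa}{\kappa^2}.$$

It has degree at most $d$ and vanishes at $y=1$, so it equals $\sum_{k=1}^dc_k(1-y^k)$. The absolute values of the coefficients of $T_j$ sum to at most $3^j$, and $v^{-1}\int_d^\infty\kappa^{-2}d\kappa=1/u_0$. This gives the bound on the $c_k$. □

*Lemma 5 (Transfer to Limited Independence):* Let $\Pi_i$ be the Taylor polynomial of $a$ of degree $d$ at $\lambda_i$. If $u_0$ is a sufficiently small absolute constant, then the counts of every $(2d+2)$-wise independent sample from $p$ satisfy

$$\Big\|\sum_i\big(a(n_i)-\Pi_i(n_i)\big)\Big\|_2\le\frac{CM}d .$$

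*Proof:* In this proof, constants do not depend on $u_0$. Bins with $p_i=0$ contribute nothing and are ignored. Put $D=d+1$. For $0<u\le u_0$, write $1-u=e^{-\omega}$, so that $\omega\le2u$. Let $R_{u,\lambda}(x)$ be the remainder in the degree-$d$ Taylor expansion of $e^{-\omega x}$ at $\lambda>0$. We claim that

$$|R_{u,\lambda}(x)|\le|x-\lambda|^D\min\Big(\frac1\lambda,\frac{6u}D\Big)^D,\qquad x\ge0. \tag{4}$$

The second alternative holds because the $D$th derivative is at most $\omega^D$ in absolute value on $[0,\infty)$, and $D!\ge(D/e)^D$. For the first alternative, if $x\ge\lambda$ then

$$|R_{u,\lambda}(x)|\le\Big(\frac{x-\lambda}\lambda\Big)^De^{-\omega\lambda}\frac{(\omega\lambda)^D}{D!}.$$

If $0\le x<\lambda$ then

$$|R_{u,\lambda}(x)|=e^{-\omega\lambda}\sum_{k\ge D}\frac{(\omega(\lambda-x))^k}{k!}\le\Big(\frac{\lambda-x}\lambda\Big)^De^{-\omega\lambda}\sum_{k\ge D}\frac{(\omega\lambda)^k}{k!}.$$

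In both cases the factor after the $D$th power is a Poisson probability. This proves (4).

Consider first the bins with $\lambda_i\ge1$, of which there are at most $M$. The moments of $n_i$ up to order $2D$ are those of a binomial variable. Bernstein's inequality [14, Ch. 2] therefore gives $\|n_i-\lambda_i\|_{2D}\le C(D+\sqrt{D\lambda_i})$. By (4),

$$\|R_{u,\lambda_i}(n_i)\|_2\le B_i(u)^D,\qquad B_i(u)=C\big(D+\sqrt{D\lambda_i}\big)\min\Big(\frac1{\lambda_i},\frac uD\Big).$$

A minimum is at most a geometric mean, so $B_i(u)\le C\sqrt u$. Also,

$$\int_0^{u_0}B_i(u)^2\frac{du}{u^2}\le Cu_0+CD\lambda_i\int_0^\infty\min\Big(\frac1{\lambda_i},\frac uD\Big)^2\frac{du}{u^2}\le C .$$

Consequently $\int_0^{u_0}B_i(u)^Du^{-2}\,du\le C(C\sqrt{u_0})^{D-2}$.

Now consider the bins with $\lambda_i<1$. Their total $\Lambda=\sum\lambda_i$ is at most $M$, and each satisfies $|n_i-\lambda_i|^D\le n_i^D+\lambda_i$. The power $n^D$ is a nonnegative combination of the falling factorials of orders $1,\dots,D$, with coefficients summing to at most $D^D$. The joint factorial moments of the counts up to total order $2D$ are multinomial. Hence

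$$En_i^{2D}\le(2D)^{2D}\lambda_i,\qquad En_i^Dn_k^D\le D^{2D}\lambda_i\lambda_k\quad(i\ne k).$$

Summing over these bins gives $\|\sum n_i^D\|_2\le(2D)^D(\Lambda^2+\Lambda)^{1/2}$. By (4), their total remainder has norm at most $M(Cu)^D$.

Finally,

$$a(x)-\Pi_i(x)=-\int_0^{u_0}R_{u,\lambda_i}(x)\frac{du}{u^2}-\sum_{k=1}^dc_kR_{kv,\lambda_i}(x).$$

By Minkowski's inequality, the norm in the lemma is at most

$$CM(C\sqrt{u_0})^{d-1}+CM\,3^du_0^{-1}(C\sqrt{u_0})^{d+1}.$$

For a sufficiently small absolute $u_0$, this is at most $CM2^{-d}$. □

From now on $u_0$ is fixed. Let $P_\theta$ be the law of $N$ independent Bernoulli$(\theta)$ bits, and let $H_2$ be the binary entropy function.

*Lemma 6 (Exact Matching of Bernoulli Mixtures):* Let $K$ be an integer with $3\le K\le N$, let $\rho\ge2$, and put

$$\theta_0=\frac K{10N},\qquad\eta=\frac1{\rho K^2},\qquad w=\eta e^{-K/3}.$$

There are probability measures $\pi_+,\pi_-$ on $\{0\}\cup[\eta\theta_0/2,\theta_0]$, each with mass $w$ at $\theta_0$, that have a common mean $\bar\theta\le\eta\theta_0$ and satisfy

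$$\Big|\int H_2\,d(\pi_+-\pi_-)\Big|\ge\frac{\eta\theta_0\log\rho}{100}. \tag{5}$$

There is also a law $Q$ on $\{0,1\}^N$, with $K$-wise independent Bernoulli$(\theta_0)$ coordinates, such that

$$\int P_\theta\,d\pi_+(\theta)+w(Q-P_{\theta_0})=\int P_\theta\,d\pi_-(\theta). \tag{6}$$

*Proof:* Take the $K+1$ extreme points of the Chebyshev polynomial of degree $K$ on $[K^{-2},1]$. Lagrange extrapolation gives a signed measure $\nu$ on these points with $\int f\,d\nu=f(0)$ for all polynomials $f$ of degree at most $K$. Its weights alternate in sign, so its total variation is

$$\|\nu\|=T_K\Big(\frac{K^2+1}{K^2-1}\Big)=\cosh\Big(K\log\frac{K+1}{K-1}\Big)\le5 .$$

Let $\sigma$ be $\nu$ minus its image under $x\mapsto x/\rho$. Then $\sigma$ lives on $[\eta,1]$, has total variation at most $10$, and annihilates polynomials of degree at most $K$. Moreover, $\int\log x\,d\sigma=\log\rho$.

Multiply $\sigma$ by $\eta/(40x)$, and add an atom at $0$ to make the total mass zero. The resulting measure $\Delta$ annihilates polynomials of degree at most $K$, and

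$$\|\Delta\|\le\frac12,\qquad\int x\,d|\Delta|\le\frac\eta4,\qquad\int x\log x\,d\Delta=\frac{\eta\log\rho}{40}.$$

Map the positive and negative parts of $\Delta$ by $x\mapsto\theta=\theta_0x/2$. To each, add mass $w$ at $\theta_0$, and put the remaining mass at $0$. This defines $\pi_\pm$. Their first $K$ moments agree, and $\bar\theta\le\eta\theta_0/16+w\theta_0\le\eta\theta_0$.

The term $-\theta\log\theta$ of $H_2$ contributes $-\eta\theta_0(\log\rho)/80$ to the integral in (5). For $\theta\le\theta_0/2\le1/20$, the other term differs from its Taylor polynomial of degree $K$ by at most $20^{-K}\theta$. It therefore contributes at most $20^{-K}\eta\theta_0/8$ in absolute value, and (5) follows.

For $z\in\{0,1\}^N$ with $j$ ones, the ratio

$$\frac{P_\theta(z)}{P_{\theta_0}(z)}=\Big(\frac\theta{\theta_0}\Big)^j\Big(\frac{1-\theta}{1-\theta_0}\Big)^{N-j}$$

is a polynomial in $\theta$. On the complex disc $|\theta|\le\theta_0$, its modulus is at most $((1+\theta_0)/(1-\theta_0))^N\le e^{K/4}$. By Cauchy's estimates, its Taylor remainder after degree $K$, at $\theta=\theta_0x/2$ with $0\le x\le1$, is at most $e^{K/4}2^{-K}x\le e^{-K/3}x$. The signed measure $\Gamma=\int P_\theta\,d(\pi_+-\pi_-)$ therefore satisfies

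$$|\Gamma(z)|\le\frac w4P_{\theta_0}(z)\qquad\text{for every }z.$$

Its marginal on any $K$ coordinates is zero, because the corresponding marginal of $P_\theta$ is a polynomial in $\theta$ of degree at most $K$. Hence $Q=P_{\theta_0}-\Gamma/w$ is a probability law with the required properties. □

*Proof: (Theorem 1):* We prove the upper bound first, for the estimator (2).

The choice of $d$ gives $d\asymp s$ and $2d+2\le r$. If $d\ge2$, then $s\ge16$ and

$$d\,3^d\le e^{s/4}\le\big(M/(t+1)\big)^{1/2}.$$

So in all cases

$$d\,3^d\le C\sqrt M,\qquad t\,3^d\le C(t+M/d). \tag{7}$$

Also $M/(Nd)\le2\log(1+m/(Nd))$. Thus errors of order $M/(Nd)$ are absorbed by the first term of (1).

Suppose first that the sample is i.i.d. and uncorrupted. Then $E(1-u)^{n_i}=(1-up_i)^N$, and

$$0\le e^{-u\lambda_i}-(1-up_i)^N\le(u\lambda_i)^2e^{-u\lambda_i}/N .$$

Replacing these expectations by $e^{-u\lambda_i}$ changes $Ea_0(n_i)$ by at most $\lambda_i/N$, and $Ea_1(n_i)$ by at most $3^d\lambda_i/N$. By (3), Lemma 4 and Jensen's inequality,

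$$|E\hat H-H|\le C\sum_{p_i>0}p_i\log\Big(1+\frac1{dNp_i}\Big)+\frac{C3^d}N\le C\log\Big(1+\frac m{Nd}\Big). \tag{8}$$

For the variance, note that the variables $(1-u)^{n_i}$ have nonpositive covariances, since $1-up_i-up_k\le(1-up_i)(1-up_k)$. Each has variance at most $P(n_i\ge1)\le\min(1,\lambda_i)$. The standard deviation of $N^{-1}\sum_ia_1(n_i)$ is therefore at most $C3^d\sqrt M/N$, which is at most $CM/(Nd)$ by (7).

To treat $a_0$, put $b(j)=a_0(j)+j\log N$. Then $\sum_ib(n_i)-\sum_ia_0(n_i)$ is constant. We have

$$a_0(j+1)-a_0(j)=-\int_0^{u_0}\frac{1-(1-u)^j}u\,du=-\log(j+1)+O(1),$$

because the same integral over $[0,1]$ is the $j$th harmonic number. Hence

$$|b(j+1)-b(j)|\le C\log\frac{eN}{j+1},\qquad0\le j<N. \tag{9}$$

We use the Efron–Stein inequality, as was done for entropy in [15]. It states that, for a function $Z$ of independent variables, $\operatorname{Var}Z\le\sum_\ell E(Z-Z_\ell)^2$ whenever $Z_\ell$ does not depend on the $\ell$th variable [14, Theorem 3.1]. Let $J$ be the number of samples in the bin containing $X_1$. Deleting one sample at a time gives

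$$\operatorname{Var}\sum_ib(n_i)\le CN\,E\log^2(eN/J)\le CN\log^2(em).$$

Here we used the concavity of $\log^2(ex)$ on $x\ge1$, and $E(N/J)=\sum_i(1-(1-p_i)^N)\le m$. Together with (8), this bounds the i.i.d. root risk by a constant times the first two terms of (1).

Now let the sample be $r$-wise independent. Replace each $a(n_i)$ in (2) by $\Pi_i(n_i)$. The squared error of the resulting expression is a sum of functions of at most $2d\le r$ samples each. Its expectation is therefore the same as in the i.i.d. case. By Lemma 5, the replacement changes the root risk by at most $CM/(Nd)$ under either law. So the same bound holds for $r$-wise independent samples.

Finally, corruption changes the counts by amounts whose absolute values $\delta_i$ satisfy $\sum_i\delta_i\le2t$. By (9) and concavity, it changes $\sum_ib(n_i)$ by at most

$$C\sum_i\delta_i\log\frac{e^2N}{\delta_i}\le Ct\log\frac{emN}t. \tag{10}$$

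The increments of $a_1$ are at most $3^d$ in absolute value, so $\sum_ia_1(n_i)$ changes by at most $2t3^d$. By (7), this completes the upper bound.

We turn to the lower bound. It suffices to treat the three terms of (1) separately. The arguments apply to every $r\ge2$.

For i.i.d. uncorrupted samples, [3, Proposition 2] states that the minimax mean-square error is at least $c(\log m)^2/N$ for all $m$ and $N$. This gives the second term.

For the third term, let $t\ge1$ and $\epsilon=t/(2N)$. Compare the point mass at bin $1$ with the law that gives bin $1$ mass $1-\epsilon$ and spreads $\epsilon$ evenly over the other bins. The entropies differ by at least

$$\epsilon\log\frac{m-1}\epsilon\ge c\,\frac tN\log\frac{emN}t .$$

Under the second law, with probability at least $1/2$, at most $t$ of $N$ i.i.d. samples fall outside bin $1$. The adversary can then move them all into bin $1$. The estimate on the all-ones sample is wrong by at least half the entropy difference for one of the two laws, which gives the third term.

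It remains to obtain the first term. We may assume that $N\le m^2$ and that $M$ exceeds a large absolute constant, since otherwise the first term is at most a constant times the second. Apply Lemma 6 with

$$K=\lceil3s\rceil,\qquad\rho=\max\Big(2,\frac m{KN}\Big).$$

Here $3\le K\le4\log(e+M)\le N$. Since $m\eta=\min\{m/(2K^2),N/K\}$, we have

$$\frac M{2K^2}\le m\eta\le\frac MK. \tag{11}$$

Draw $\theta_1,\dots,\theta_{m-1}$ independently from $\pi_+$, or independently from $\pi_-$, and define

$$p_i=\theta_i\prod_{k<i}(1-\theta_k)\quad(i<m),\qquad p_m=\prod_{k<m}(1-\theta_k).$$

A sample from $p$ can be generated from an $N\times(m-1)$ binary array with independent columns, column $i$ having law $P_{\theta_i}$. Let $X_\ell$ be the position of the first $1$ in row $\ell$, or $m$ if there is none. Given the $\theta_i$, this sample is i.i.d. Call it $X^-$ under $\pi_-$, and $X^0$ under $\pi_+$.

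Under $\pi_+$, form another sample $X^+$ by independently redrawing from $Q$ every column with $\theta_i=\theta_0$. It has three properties.

1) Given the $\theta_i$, any $K$ rows of the new array have the same joint law as before. So $X^+$ is a $K$-wise independent sample from $p$.

2) After averaging over the $\theta_i$, the columns are independent, and by (6) they have the same law as under $\pi_-$. So $X^+$ and $X^-$ have exactly the same distribution.

3) A sample can change only if its row has a $1$ in a redrawn column, before or after the redrawing. By (11), the expected number of indices at which $X^+$ and $X^0$ differ is at most $2mwN\theta_0\le Me^{-K/3}/5$.

We now specify the observation $Y$. Under $\pi_-$, take $Y=X^-$. Under $\pi_+$ there are two cases. If $s=r$, take $Y=X^+$, which is allowed by 1). Otherwise $Me^{-K/3}\le Me^{-s}\le t+1$. In that case the adversary starts from the i.i.d. sample $X^0$, changes it to $X^+$ if this takes at most $t$ replacements, and leaves it alone if not. By 3) and Markov's inequality, $Y=X^+$ with probability at least $4/5$. In both cases, 2) shows that the two error probabilities of any test between $\pi_+$ and $\pi_-$ sum to at least $4/5$.

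We next show that the entropies are separated. By the chain rule,

$$H(p)=\sum_{i<m}H_2(\theta_i)\prod_{k<i}(1-\theta_k).$$

The priors have a common mean, and $m\bar\theta\le m\eta\theta_0\le1/10$ by (11). Thus (5) gives

$$g:=|E_+H-E_-H|\ge c\,m\eta\theta_0\log\rho\ge c\log\Big(1+\frac m{Ns}\Big). \tag{12}$$

The last step follows by considering the two possible values of $\rho$ and using $K\le4s$.

Setting $\theta_i$ to zero changes $H$ by at most $H_2(\theta_i)+\theta_i\log m$. This is at most $C\theta_i\log m$, because a nonzero $\theta_i$ is at least $\eta\theta_0/2=1/(20NK\rho)$, and $N\le m^2$. By the Efron–Stein inequality,

$$\operatorname{Var}_\pm H\le Cm\eta\theta_0^2\log^2m .$$

Since $m\le\rho KM$, we have $\log m\le C\log\rho\,\log(KM)$. With (11) and (12), this yields

$$\frac{\operatorname{Var}_\pm H}{g^2}\le\frac{C\log^2m}{m\eta\log^2\rho}\le\frac{CK^2\log^2(KM)}M\le\frac{C\log^4M}M .$$

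For large $M$, both standard deviations are therefore at most $g/20$.

Given any estimator, test between the priors by choosing whichever of $E_+H$ and $E_-H$ is nearer to the estimate. Under one of the priors this test errs with probability at least $2/5$. Under that prior, the estimate has mean squared distance at least $g^2/10$ from the prior mean of $H$. Hence $\mathcal E\ge g/\sqrt{10}-g/20\ge g/4$, and (12) completes the proof. □

*Proof: (Corollary 2):* Since $s\le\log(e+m)$, the condition $Ns/m\to\infty$ implies $(\log m)^2/N\to0$. For $r\le3$, it is equivalent to $N/m\to\infty$. The first assertion thus follows from Theorem 1 and Proposition 3.

For the second assertion, monotonicity in $m$ lets us take $m=\lfloor N/c\rfloor$. Then $\log(emN/t)$ has order $\log N$ for $1\le t\le N$, so the condition on $t$ becomes $t=o(N/\log N)$. Under that condition $M/(t+1)\to\infty$, and so $s\to\infty$ exactly when $r\to\infty$. □

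*Proof: (Proposition 3):* For the upper bound we use the entropy of the empirical distribution. The function $j\log(N/j)$ satisfies (9), so (10) bounds the effect of corruption. For the empirical distribution $\hat p$ of the uncorrupted sample,

$$H(\hat p)-H(p)=\frac1N\sum_\ell\big(-\log p_{X_\ell}-H(p)\big)-\mathrm{KL}(\hat p\,\|\,p).$$

By pairwise independence and $E(1/p_{X_1})\le m$, the first term on the right has mean square at most $\log^2(em)/N$. This is at most $C\log^2(1+\sqrt{m/N})$.

For the second term, let $\chi^2=\sum_{p_i>0}(\hat p_i-p_i)^2/p_i$. Then $E\chi^2\le m/N$, and

$$0\le\mathrm{KL}(\hat p\,\|\,p)\le\log(1+\chi^2)\le2\log\big(1+\sqrt{\chi^2}\big).$$

The function $\log^2(1+\sqrt x)$ is concave, so Jensen's inequality gives the upper bound.

The lower bounds proved for Theorem 1 give the corruption term. When $N\le m$, they also give the other term, because $s\le3$. It remains to prove $\mathcal E^2\ge cm/N$ for $N\ge m$ and $r=3$, which also covers $r=2$.

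Let $B$ and $q$ be powers of two with $m/4<B\le m/2$ and $N\le q<2N$. We use $2B$ bins, each described by a block in $\{1,\dots,B\}$ and a sign. Following [16], evaluate a uniformly random polynomial $f$ of degree at most two over $\mathbb F_q$ at $N$ distinct points. Map the values to blocks, with $q/B$ values per block. The resulting block labels are uniform and $3$-wise independent. With probability at least $3/4$, the polynomial $f$ is nonconstant, and then each block receives at most $k=2q/B\le16N/m$ indices.

Under the first hypothesis, choose one uniform sign per block, independently, and let $p$ be uniform on the chosen $B$ bins. Every index receives the sign of its block. Given $p$, this is a $3$-wise independent sample, and $H(p)=\log B$.

Under the second hypothesis, $p$ is uniform on all $2B$ bins. If $f$ is constant, use independent uniform signs. Otherwise, with probability $1/(k+1)$, assign signs exactly as under the first hypothesis. With the remaining probability, draw the signs independently across blocks, using in each block a law that is invariant under flipping all signs and has pair correlations $-1/k$.

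Such a law exists for every block of size $n\le k$. For $n=1$ take a uniform sign. For $n\ge2$, a uniformly chosen sign vector whose sum has absolute value at most one has pair correlations at most $-1/n$, and we mix it with independent signs.

Given $f$, all products of one, two or three distinct signs now have mean zero. The sample is therefore $3$-wise independent with law $p$, and $H(p)=\log(2B)$.

The two sample distributions share a common component of mass at least $3/(4(k+1))$, while the entropies differ by $\log2$. Hence

$$\mathcal E^2\ge\frac3{4(k+1)}\Big(\frac{\log2}2\Big)^2\ge\frac{cm}N .\qquad\square$$

Two questions are left open. We have not determined the leading constants in (1). Also, the estimator (2) uses $r$ and $t$ to choose the degree $d$, and we do not know the best guarantee available when these two parameters are unknown.
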